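\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Self-Expanding Menus in Pairwise Choice Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pairwise Choice Markov Chain (PCMC) model is unaffected when every alternative on a menu is duplicated equally often. We ask what happens when the duplicates are produced by the choices themselves, so that each chosen alternative gains one copy. The answer is governed by the total rates $q_{ij}+q_{ji}$, parameters that cannot be seen in binary choices. If they have the product form $\nu_i\nu_j$, as in the PCMC extension of any pairwise model, then the composition of the menu converges almost surely, and its limit, weighted by $\nu$, is an exact maximal lottery of the pairwise probabilities. Ties, deterministic comparisons, and multiple maximal lotteries are all allowed, and we find the growth exponent of every alternative. For every other array of total rates there are pairwise probabilities under which the menu oscillates forever with positive probability. We also show that on a fixed menu the model's response to duplicates is the Multinomial Logit response composed with a rotation.
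\end{abstract}

\section{Introduction}

Discrete choice models usually take the menu as given. Many menus, however, are built from earlier choices: a feed fills with reposts of what was read, and a catalogue with imitations of what sold. Such a menu holds many copies of some alternatives and few of others, and the imbalance influences the next choice.

Copies have long been used to test choice models. Debreu's objection to Luce's axiom was that an alternative should not gain probability merely by being offered twice \cite{debreu}. Yellott's axiom of \emph{uniform expansion} asks for less, namely that nothing change when all alternatives are duplicated equally often \cite{yellott}. Ragain and Ugander's Pairwise Choice Markov Chain (PCMC) model \cite{ru} keeps this axiom while allowing intransitive and irregular choice. It chooses according to the stationary distribution of a Markov chain on the menu with pairwise rates $q_{ij}$, and it contains the Multinomial Logit (MNL) model.

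Under MNL, a menu that accumulates copies of the chosen alternatives is taken over by those of highest quality. When comparisons are cyclic there is no highest quality. Social choice theory offers a substitute, the \emph{maximal lottery}: a distribution over alternatives that wins at least half the time against every opponent \cite{fishburn}. Maximal lotteries are insensitive to duplication of any kind \cite{bbs}, but they are defined by a linear program, which a PCMC chooser makes no attempt to solve.

{\bf The present work.}
We ask where a menu ends up if every PCMC choice adds a copy of the chosen alternative. A PCMC model consists of pairwise choice probabilities and \emph{total rates} $w_{ij}=q_{ij}+q_{ji}$. Our main result (Propositions~\ref{p:conv} and~\ref{p:counter}) is a dichotomy.
\begin{quote}
\emph{Fix the total rates. The composition of the menu converges almost surely for all pairwise probabilities if and only if $w_{ij}=\nu_i\nu_j$ for some positive vector $\nu$. In that case its limit, weighted by $\nu$, is a maximal lottery.}
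\end{quote}
The condition holds for every model on three alternatives. It holds with $\nu=\mathbf 1$ whenever the rates are pairwise probabilities, which is how \cite{ru} extends pairwise models to larger sets. The limit gives positive mass to every alternative that appears in some maximal lottery. The number of copies of any alternative after $t$ choices is $t^{\rho+o(1)}$, where $\rho$ is its odds of winning against the limiting lottery.

The closest earlier work is that of Laslier and Laslier \cite{ll}, who study urns driven by a tournament, that is, by deterministic comparisons. They prove that reinforcing the winner among three sampled balls leads to the maximal lottery, while reinforcing the winner among two need not. They also define a ``fast reinforcement'' rule, which is our process in the case of a tournament, and note that the maximal lottery is a fixed point of the underlying map. Their convergence theorem does not cover this rule, and we know of no later one that does. We borrow their strategy of finding a logarithmic potential that is bounded above and has nonnegative drift. The new difficulty is that the choice probabilities are defined only implicitly, and we meet it with a second logarithmic term that eliminates them.

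Other work connects comparisons to maximal lotteries in different ways. Grilli et al.\ \cite{grilli} show that three-way contests stabilize deterministic models of ecological competition. Brandl and Brandt \cite{bb} allow arbitrary pairwise probabilities in an urn of fixed size with mutation, which stays near a maximal lottery most of the time. Koriyama and Liang \cite{kl} hold the sampling distribution fixed and show that the stationary distribution of a related chain agrees with a regularized equilibrium to first order. The convergence proved here is exact and needs neither mutation nor regularization. The converse has no counterpart in these works.

We first describe the effect of unequal duplication on a single choice, and then turn to the long run.

\section{The PCMC model with copies}

Let $U$ be a set of $n\ge2$ alternatives, with rates $q_{ij}\ge0$ such that $w_{ij}=q_{ij}+q_{ji}>0$ for $i\ne j$. The probability of choosing $i$ from $\{i,j\}$ is $p_{ij}=q_{ji}/w_{ij}$. The total rates and the pairwise probabilities can be specified independently.

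Consider a menu with $x_i$ copies of each $i$. For $i\neq j$, the rate from a copy of $i$ to a copy of $j$ is $q_{ij}$. The copies form a contractible partition, so the probability $y_i$ of choosing some copy of $i$ is given by the stationary distribution of the chain on $\{i:x_i>0\}$ with rates $q_{ij}x_j$, and this distribution is unique \cite[Propositions 1 and 3]{ru}. Its balance equations are
\begin{equation}\label{e:bal}
y_i\,(Qx)_i=x_i\,(Q^Ty)_i\qquad(i\in U).
\end{equation}
The diagonal of $Q$ cancels from \eqref{e:bal}. We will choose it to be positive when convenient, so $Q$ does not denote a generator.

We write $y=F_Q(x)$. This makes sense for real multiplicities $x$, and it depends only on their proportions, which is uniform expansion.

\begin{definition}[Self-expanding menu]
Start with a vector $X(0)$ of positive integers. At time $t$, draw $i$ from $y(t)=F_Q(X(t))$ and add one to the $i$th coordinate to obtain $X(t+1)$. The \emph{composition} of the menu is $x(t)=X(t)/|X(t)|$, where $|X|=\sum_iX_i$.
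\end{definition}

Up to an error $O(1/t)$, the composition is also the empirical distribution of the first $t$ choices.

\subsection{Multinomial Logit and rock-paper-scissors}

If $q_{ji}/q_{ij}=\gamma_i/\gamma_j$ for positive qualities $\gamma$, then $F_Q(x)_i\propto\gamma_ix_i$. This is the MNL model. Doubling the copies of an alternative doubles its odds against each rival, and the self-expanding menu is a weighted P\'olya urn.

Now take $U=\mathbb Z_3$ with $q_{i,i+1}=1$ and $q_{i+1,i}=0$, so that $i+1$ always beats $i$. Then $F_Q(x)_i\propto1/x_{i+1}$. Doubling rock leaves the odds of rock against paper unchanged, but it doubles the odds of paper against scissors. The effect of the duplicates has moved to another pair. Also, the sixth iterate of $F_Q$ is the identity. A seller who replaced the whole menu each period in proportion to the last period's sales would therefore cycle forever from any nonuniform start.

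\section{Properties}

The last example is typical in that duplication effects are redirected and not damped. In this section all off-diagonal rates and all multiplicities are positive.

\subsection{Inversion and rotation}

Given $x$ and $y=F_Q(x)$, let $\phi_{ij}=y_iq_{ij}x_j$ for $i\ne j$ be the stationary flow, and let $(L\xi)_i=\sum_{j\neq i}\phi_{ij}(\xi_i-\xi_j)$.

\begin{proposition}\label{p:rot}
The map $F_Q$ is a diffeomorphism of the open simplex, with inverse $F_{Q^T}$. If $\log x$ moves with velocity $\xi$, then the velocity $\eta$ of $\log y$ satisfies
\[
L^T\eta=L\xi,\qquad
\sum_{i\neq j}\phi_{ij}(\eta_i-\eta_j)^2=\sum_{i\neq j}\phi_{ij}(\xi_i-\xi_j)^2 .
\]
In log-odds coordinates the derivative of $F_Q$ is a rotation for this quadratic form, and $F_Q$ preserves volume.
\end{proposition}

\begin{proof}
Equation \eqref{e:bal} is unchanged when $(x,y,Q)$ is replaced by $(y,x,Q^T)$. This gives the inverse, and both maps are smooth because the chains are irreducible. Differentiating $\sum_j\phi_{ij}=\sum_j\phi_{ji}$ gives
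\[
\sum_j\phi_{ij}(\eta_i+\xi_j)=\sum_j\phi_{ji}(\eta_j+\xi_i).
\]
Since $\phi$ has equal row and column sums, this says $L^T\eta=L\xi$. For the same reason $\xi^TL\xi=\frac12\sum\phi_{ij}(\xi_i-\xi_j)^2$. Now
\[
\eta^TL^T\eta=\eta^TL\xi=\xi^TL^T\eta=\xi^TL\xi .
\]
Finally, $L$ and $L^T$ restrict to invertible, mutually transposed maps of $\mathbf 1^\perp$, so the derivative has determinant one.
\end{proof}

For MNL the rotation is the identity. For any $Q$, preservation of volume shows that wholesale replacement of the menu has no asymptotically stable interior fixed point. When $w_{ij}\equiv1$, equation \eqref{e:bal} coincides with Kahan's discretization of a skew-symmetric Lotka--Volterra system. In that case the inverse is standard, and the invariant volume was found by Petrera, Pfadler, and Suris \cite{pps}.

\subsection{The reach of duplicates}

Under MNL, multiplying the counts by factors in $[1,K]$ can multiply the odds of any pair by $K$, and by no more. No PCMC model with positive rates protects any pair better than this.

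\begin{proposition}\label{p:reach}
Fix a menu $x$ and $K>1$. For every $a\ne b$, the counts can be multiplied by real factors in $[1,K]$ so that $y_a/y_b$ is multiplied by exactly $K$. Unless the model is MNL, a factor greater than $K$ is attainable for some pair.
\end{proposition}

\begin{proof}
Let $g_j(x)$ be the probability that the chain with rates $q_{ik}x_k$, started at $j$, reaches $a$ before $b$. Then $Lg$ vanishes outside $\{a,b\}$ and sums to zero, so $Lg=C(e_a-e_b)$ with $C=g^TLg>0$. For the velocity $\xi=g$, Proposition~\ref{p:rot} gives
\[
C(\eta_a-\eta_b)=\eta^TLg=g^TL^T\eta=g^TLg=C .
\]
Follow the smooth flow $d\log x/d\tau=g(x)$ for time $\log K$. Every count is multiplied by a factor in $[1,K]$, and $\log(y_a/y_b)$ grows at rate one.

If some pair and some $\xi\in[0,1]^U$ have $\eta_a-\eta_b>1$ at $x$, we exceed $K$ by following $\xi$ briefly before switching to $g$. Otherwise, for every pair, the linear function $\xi\mapsto\eta_a-\eta_b$ is maximized over the cube at $g$. Since $0<g_j<1$ for $j\ne a,b$, this function must be $\xi_a-\xi_b$. Then $\eta-\xi$ is always constant, so $L=L^T$. Thus $\phi$ is symmetric, and the model is MNL with $\gamma_i=y_i/x_i$.
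\end{proof}

\section{Long-run behavior}

We now study the self-expanding menu, and we again allow zero rates. We first separate the growth of the counts from their noise, and then prove the two halves of the dichotomy.

\subsection{Growth of the counts}

\begin{proposition}\label{p:noise}
Let $k$ be a nonzero, nonnegative vector and put $Z(t)=k\cdot X(t)$. Then
\[
\log Z(t)=\log Z(0)+\sum_{r<t}\frac{k\cdot y(r)}{Z(r)}+e(t),
\]
where $e(t)$ converges almost surely. Moreover $\mathbb E\sup_t|e(t)|\le2\sqrt\sigma+\sigma/2$, where $\sigma=\zeta(1+\zeta)$ and $\zeta=\|k\|_\infty/Z(0)$.
\end{proposition}

\begin{proof}
Let $I_r=Z(r+1)/Z(r)-1$. Then $0\le I_r\le\zeta$ and
\[
I_r^2\le\|k\|_\infty(1+I_r)\left(\frac1{Z(r)}-\frac1{Z(r+1)}\right),
\]
so $\sum_rI_r^2\le\sigma$ on every sample path. The martingale with increments $I_r-k\cdot y(r)/Z(r)$ therefore has second moment at most $\sigma$. It converges almost surely, and by Doob's inequality its maximal absolute value has mean at most $2\sqrt\sigma$. The rest of $e(t)$ is a sum of the terms $\log(1+I_r)-I_r\in[-I_r^2/2,0]$.
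\end{proof}

We will also use the following elementary fact about sequences $D(t)\ge0$:
\begin{equation}\label{e:taub}
\text{if }\ |D(t+1)-D(t)|=O(1/t)\ \text{ and }\ \sum_{t\ge1} D(t)/t<\infty,\ \text{ then }\ D(t)\to0 .
\end{equation}
Indeed, $D(t)\ge c>0$ forces $D\ge c/2$ on $[t,(1+c')t]$ for a fixed $c'>0$, and so adds a fixed amount to the tail of the series.

These two facts settle the case of a Condorcet winner, whatever the total rates.

\begin{proposition}\label{p:cond}
If $p_{aj}>1/2$ for all $j\ne a$, then $x_a(t)\to1$ almost surely.
\end{proposition}

\begin{proof}
Set $q_{aa}=1$. By Proposition~\ref{p:noise} and \eqref{e:bal}, the nonpositive sequence $\log\bigl(X_a/(Q^TX)_a\bigr)$ differs by a convergent sequence from the partial sums of
\[
\frac{(Q^Ty)_a}{(QX)_a}-\frac{(Q^Ty)_a}{(Q^TX)_a}
=\frac{(Q^Ty)_a\sum_{j\ne a}(q_{ja}-q_{aj})X_j}{(QX)_a\,(Q^TX)_a}.
\]
Since $q_{ja}>q_{aj}\ge0$ for $j\ne a$, this is at least a positive constant times $(1-x_a)/|X|$. Apply \eqref{e:taub} to $D=1-x_a$.
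\end{proof}

\subsection{Convergence to a maximal lottery}

Let $M$ be the skew-symmetric matrix of margins $M_{ij}=p_{ij}-p_{ji}$.

\begin{definition}[Maximal lottery \cite{fishburn,dl}]
A probability vector $\ell$ is a \emph{maximal lottery} if $M\ell\le0$. The \emph{essential set} $E$ is the union of the supports of all maximal lotteries.
\end{definition}

Tucker's theorem \cite{tucker} states that for every skew-symmetric $M$ there is a maximal lottery $\ell^*$ with $\ell^*-M\ell^*>0$ in every coordinate. Since $\ell^{*T}M\ell^*=0$, the vector $M\ell^*$ is zero on the support of $\ell^*$ and negative elsewhere. Any maximal lottery $\ell$ has $\ell^TM\ell^*\ge0$ and so vanishes outside that support. Hence the support of $\ell^*$ is $E$.

\begin{definition}[Product form]
The total rates have \emph{product form} if $w_{ij}=\nu_i\nu_j$ for all $i\ne j$ and some positive vector $\nu$.
\end{definition}

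Product form is equivalent to $w_{ac}w_{bd}=w_{ad}w_{bc}$ for all distinct $a,b,c,d$, and it is automatic for $n\le3$. Indeed, for $n\ge3$ these identities make $\nu_i=(w_{ij}w_{ik}/w_{jk})^{1/2}$ independent of $j$ and $k$, and then $\nu_i\nu_j=w_{ij}$.

\begin{proposition}\label{p:conv}
Suppose that $w_{ij}=\nu_i\nu_j$, and let $z_i(t)=\nu_iX_i(t)/(\nu\cdot X(t))$. For all pairwise probabilities and every initial menu, the following hold almost surely.
\begin{enumerate}
\item[(i)] $z(t)$ converges to a maximal lottery $z^*$, possibly random, whose support is exactly $E$.
\item[(ii)] $x(t)$ and $y(t)$ both converge to the distribution $x^*$ with $x_i^*\propto z_i^*/\nu_i$.
\item[(iii)] For every $i$, $X_i(t)=t^{\rho_i+o(1)}$, where $\rho_i=\dfrac{1+(Mz^*)_i}{1-(Mz^*)_i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $q_{ii}=\nu_i^2/2$, so that $Q+Q^T=\nu\nu^T$. Write $N=\nu\cdot X$ and $m=Mz$. Then $|m_i|\le1-z_i<1$, and
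\begin{equation}\label{e:QX}
(QX)_i=\tfrac12\nu_iN(1-m_i),\qquad (Q^TX)_i=\tfrac12\nu_iN(1+m_i).
\end{equation}

\emph{A potential.} Consider
\[
G_i=\log\bigl(z_i(1-m_i)\bigr)=\log X_i+\log(QX)_i-2\log N+\log2,
\]
which is at most $\log2$. The growth rates of $X_i$ and $(QX)_i$ are each implicit, but by \eqref{e:bal} their sum is
\[
\frac{y_i}{X_i}+\frac{(Qy)_i}{(QX)_i}
=\frac{((Q^T+Q)y)_i}{(QX)_i}
=\frac{\lambda}{1-m_i},\qquad\text{where }\lambda=\frac{2\,\nu\cdot y}{N}.
\]
The factor $\lambda(t)$ is the same for every $i$, and it lies between two positive multiples of $1/(t+1)$. Applying Proposition~\ref{p:noise} to $X_i$, $(QX)_i$, and $N$ gives, almost surely,
\begin{equation}\label{e:G}
G_i(t)=\sum_{r<t}\lambda(r)\,\frac{m_i(r)}{1-m_i(r)}+(\text{a convergent sequence}).
\end{equation}
The rest of the proof is deterministic on the event that these $2n+1$ error sequences converge.

For a maximal lottery $\ell$ we have $\ell^TMz=-z^TM\ell\ge0$, and therefore
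\[
\sum_i\ell_i\frac{m_i}{1-m_i}
=\ell^TMz+\sum_i\ell_i\frac{m_i^2}{1-m_i}
\ \ge\ D_\ell:=\ell^TMz+\frac12\sum_i\ell_im_i^2\ \ge\ 0 .
\]
By \eqref{e:G}, $\ell\cdot G(t)$ is a nondecreasing sequence plus a convergent one. It is bounded above, so it has a finite limit and $\sum_tD_\ell(t)/t<\infty$. Since $D_\ell$ is a polynomial in $z$, and $z$ moves by $O(1/t)$ at each step, \eqref{e:taub} gives $D_\ell(t)\to0$.

\emph{The limit points.} Take $\ell=\ell^*$. Then $z_j\to0$ for $j\notin E$ and $m_i\to0$ for $i\in E$. Each $G_i$ is bounded above and $\ell^*\cdot G$ converges, so $G_i$ is bounded below for $i\in E$. Thus every limit point $z'$ of $z(t)$ has support exactly $E$ and satisfies $(Mz')_i=0$ on $E$.

Let $z'$ and $z''$ be two limit points. For small $\delta>0$, the vector $\ell^*+\delta(z'-z'')$ is again a maximal lottery, because $\ell^*>0$ on $E$ and $M\ell^*<0$ outside $E$. Hence $(z'-z'')\cdot G(t)$ converges. Computing its limit along subsequences tending to $z'$ and to $z''$ gives
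\[
\sum_{i\in E}(z_i'-z_i'')(\log z_i'-\log z_i'')=0,
\]
so $z'=z''$. Therefore $z(t)$ has a limit $z^*$. If $(Mz^*)_j>0$ for some $j$, then \eqref{e:G} gives $G_j\to+\infty$, which is impossible. This proves (i), and it follows that $x(t)\to x^*$.

\emph{Choices and exponents.} Any limit point $y$ of $y(t)$ satisfies \eqref{e:bal} with $x=x^*$. By (i) and \eqref{e:QX}, every $(Qx^*)_i$ is positive. So $y$ vanishes outside $E$, and hence $y=F_Q(x^*)$. The vector $x^*$ solves the same equations, because $(Qx^*)_i=(Q^Tx^*)_i$ on $E$. Uniqueness gives $y=x^*$ and proves (ii). Finally,
\[
\frac{y_i(t)}{X_i(t)}=\frac1{|X(t)|}\cdot\frac{(Q^Ty(t))_i}{(Qx(t))_i}=\frac{\rho_i+o(1)}t ,
\]
and (iii) follows from Proposition~\ref{p:noise}.
\end{proof}

When the maximal lottery is unique, the limit does not depend on $X(0)$. The long-run choice probabilities are then invariant under every duplication of the initial menu, uniform or not. By Proposition~\ref{p:reach}, this is far from true of a single choice.

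\subsection{A counterexample to convergence}

Product form entered the last proof by making $\lambda$ independent of $i$. We now show that convergence can fail under any departure from it.

\begin{proposition}\label{p:counter}
Suppose that the total rates do not have product form. Then there are pairwise probabilities such that, from every initial menu, $x(t)$ fails to converge with positive probability.
\end{proposition}

In the construction, the menu is usually made up almost entirely of two tied alternatives $a$ and $b$. When $a$ is abundant, a third alternative $c$ has a brief boom that leaves $b$ abundant. A fourth alternative $d$ then has a boom that reverses the change. Without product form, $c$ and $d$ weigh $a$ against $b$ differently, and this keeps the swings from shrinking. The waits between booms lengthen, as in the competition model of May and Leonard \cite{ml}.

\begin{proof}
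Choose distinct $a,b,c,d$ with
\[
\kappa:=\left(\frac{w_{ad}w_{bc}}{w_{ac}w_{bd}}\right)^{1/2}<1,
\]
and fix $\theta\in(\kappa,1)$. Let every other alternative lose to these four with probability one. The others are then transient and are never chosen, so we may assume $U=\{a,b,c,d\}$. Let $B$ be the skew-symmetric matrix with
\[
B_{ca}=B_{db}=\theta,\qquad B_{bc}=B_{ad}=1,\qquad B_{ab}=B_{cd}=0,
\]
and put $p_{ij}=(1+\varepsilon B_{ij})/2$, where $\varepsilon\in(0,1/2]$ will be small. Define a coordinate $s$ by either of the equivalent equations
\[
\kappa e^{s}=\frac{w_{bc}x_b}{w_{ac}x_a},\qquad
\kappa e^{-s}=\frac{w_{ad}x_a}{w_{bd}x_b}.
\]
Exchanging $a$ with $b$ and $c$ with $d$ preserves $\kappa$ and $B$ and sends $s$ to $-s$. Every estimate below therefore has a mirror image, and we choose constants that serve for both.

\emph{Step 1: growth rates.}
By the Markov chain tree theorem, $y_i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the rates $q_{jk}x_k$ on the edges. This sum is $x_iT_i$, with $T_i$ a polynomial in $(x,\varepsilon)$. The star centered at $k$ contributes a positive multiple of $x_k^2$ to $T_i$, so $T_i>0$ on the closed simplex $\Delta$. Thus $u_i=y_i/x_i=T_i/\sum_jx_jT_j$ extends smoothly to $\Delta\times[0,1/2]$. At $\varepsilon=0$ the rates are symmetric and $u_i=1$. Hence
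\[
v_i^\varepsilon(x)=\frac{u_i-1}{2\varepsilon}
\]
also extends smoothly to $\Delta\times[0,1/2]$. It satisfies $\sum_ix_iv_i^\varepsilon=0$, and \eqref{e:bal} becomes
\begin{equation}\label{e:v}
\sum_{j\ne i}w_{ij}x_j\Bigl(v_i^\varepsilon-v_j^\varepsilon-B_{ij}\,\frac{u_i+u_j}2\Bigr)=0 .
\end{equation}
On the edge $x_c=x_d=0$, these equations give $v_a^\varepsilon=v_b^\varepsilon=0$ for every $\varepsilon$. So there is a constant $C$ such that, throughout $\Delta\times[0,1/2]$,
\begin{equation}\label{e:C}
|v_i^\varepsilon|\le C,\qquad |v_b^\varepsilon-v_a^\varepsilon|\le C(x_c+x_d).
\end{equation}
On the same edge, \eqref{e:v} gives
\begin{equation}\label{e:f}
v_c^0=f(s),\qquad v_d^0=f(-s),\qquad\text{where }f(s)=\frac{\theta-\kappa e^s}{1+\kappa e^s}.
\end{equation}

\emph{Step 2: one boom.}
Consider the flow $\dot x_i=x_iv_i^0(x)$ in the interior of the face $x_d=0$. On the triangle $\{a,b,c\}$ we can write $w_{ij}=\nu_i\nu_j$. With $z_i=\nu_ix_i/(\nu\cdot x)$, equation \eqref{e:v} at $\varepsilon=0$ says that $\dot z_i=z_i(Bz)_i$. In particular
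\[
\dot z_a=-\theta z_az_c,\qquad \dot z_b=z_bz_c,\qquad z_b/z_a=\kappa e^s .
\]
So $s$ increases, $z_az_b^\theta$ is conserved, and the orbit converges to an interior point of the edge $x_c=x_d=0$. Up to an additive constant, $\log(z_az_b^\theta)$ equals $\psi(s)+(1+\theta)\log(1-z_c)$, where
\[
\psi(s)=\theta s-(1+\theta)\log(1+\kappa e^s),\qquad \psi'=f .
\]
The function $\psi$ is strictly concave. An orbit that starts with coordinates $s_0$ and $z_c>0$ therefore ends at the unique $s_\infty>s_0$ with
\begin{equation}\label{e:land}
\psi(s_\infty)=\psi(s_0)+(1+\theta)\log(1-z_c).
\end{equation}

The function $\psi(s)-\psi(-s)$ vanishes at zero and has derivative
\[
f(s)+f(-s)=\frac{2\bigl(\theta-\kappa^2-\kappa(1-\theta)\cosh s\bigr)}{(1+\kappa e^s)(1+\kappa e^{-s})}.
\]
Because $\kappa<\theta<1$, this derivative is positive at zero, changes sign once on $(0,\infty)$, and tends to $\theta-1<0$. Also $f$ is decreasing and $f(0)>0$. Hence there is $s_*>0$ with
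\[
\psi(s_*)=\psi(-s_*),\qquad 0<f(-s_*)<-f(s_*).
\]
Choose $0<\alpha_0<\alpha<\beta$ and $h\in(0,s_*)$ such that
\[
\alpha_0<f(-s)<\alpha\quad\text{and}\quad f(s)<-\beta\qquad\text{whenever }|s-s_*|\le h,
\]
and fix $h'\in(\alpha h/\beta,\,h)$. Next choose $\delta\in(0,1/8)$ and $\varepsilon_1>0$ so small that the following hold.
\begin{enumerate}
\item[(a)] If $\varepsilon\le\varepsilon_1$, $|s-s_*|\le h$, and $x_c,x_d\le2\delta$, then $v_c^\varepsilon\le-\beta$ and $\alpha_0\le v_d^\varepsilon\le\alpha$.
\item[(b)] Every orbit starting in $\mathcal K=\{|s+s_*|\le h,\ \delta\le x_c\le2\delta,\ x_d=0\}$ has $|s_\infty-s_*|<h'$.
\item[(c)] $C\delta(2/\beta+4/\alpha_0)\le(h-h')/2$.
\end{enumerate}
Here (a) follows from \eqref{e:f} by continuity. For (b), the right side of \eqref{e:land} differs from $\psi(s_*)$ by at most $\alpha h+O(\delta)<\beta h'$, while $\psi'<-\beta$ on $[s_*-h',s_*+h']$.

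\emph{Step 3: booms alternate, even with errors.}
For $0<\eta\le\log2$, an \emph{$\eta$-path} is a right-continuous step function $x(\tau)$, $\tau\ge0$, in the open simplex, with finitely many jumps in each bounded interval, such that
\[
\left|\log\frac{x_i(\tau')}{x_i(\tau)}-\int_\tau^{\tau'}v_i^\varepsilon(x(r))\,dr\right|\le\eta
\qquad\text{for all $i$ and all }\tau\le\tau'.
\]
In particular, a jump at most doubles a coordinate. For $\delta'\in(0,\delta)$, let
\begin{align*}
\Sigma_c&=\{|s+s_*|\le h,\ \delta\le x_c\le2\delta,\ x_d\le\delta'\},\\
\Sigma_d&=\{|s-s_*|\le h,\ \delta\le x_d\le2\delta,\ x_c\le\delta'\}.
\end{align*}
These are disjoint compact sets. We claim that if $\varepsilon,\eta,\delta'$ are small enough, then every $\eta$-path starting in $\Sigma_c$ reaches $\Sigma_d$.

The function $x_i(0)\exp\int_0^\tau v_i^\varepsilon(x(r))\,dr$ is within $O(\eta)$ of $x_i(\tau)$. Integrating its derivative gives
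\[
x_i(\tau)=x_i(0)+\int_0^\tau x_i(r)\,v_i^0(x(r))\,dr+O\bigl((\eta+\varepsilon)(1+\tau)\bigr).
\]
By Gr\"onwall's inequality, on bounded time intervals the path is uniformly close to the orbit of Step 2 that starts from a nearest point of $\mathcal K$. By (b), each such orbit enters the relatively open set $\{|s-s_*|<h',\ x_c<\delta\}$. Since $\mathcal K$ is compact, there is a fixed $T$ such that, for all sufficiently small $\varepsilon,\eta,\delta'$, the path enters this set at some time $\tau_1\le T$. By \eqref{e:C}, $x_d(\tau_1)\le2e^{CT}\delta'$, which we may assume is less than $\delta$. We also take $\varepsilon\le\varepsilon_1$ and $\eta\le(h-h')/4$.

Let $\tau_2$ be the first time after $\tau_1$ at which $x_d\ge\delta$, or $x_c>2\delta$, or $|s-s_*|>h$. Statement (a) applies on $[\tau_1,\tau_2)$. So $\tau_2$ is finite, $x_d(\tau_2)\le2\delta$, and for $\tau\in[\tau_1,\tau_2]$,
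\[
x_c(\tau)\le2\delta e^{-\beta(\tau-\tau_1)},\qquad x_d(\tau)\le4\delta e^{-\alpha_0(\tau_2-\tau)}.
\]
By \eqref{e:C} and (c), however long this interval is,
\[
|s(\tau_2)-s(\tau_1)|\le2\eta+C\delta(2/\beta+4/\alpha_0)\le h-h'.
\]
The last two exit conditions are thus excluded, and $x_d(\tau_2)\ge\delta$. Since $v_d^\varepsilon\le\alpha$ on the interval, we get $\delta\le4e^{CT}\delta'e^{\alpha(\tau_2-\tau_1)}$. Therefore
\[
x_c(\tau_2)\le2\delta\left(\frac{4e^{CT}\delta'}{\delta}\right)^{\beta/\alpha}.
\]
Because $\beta>\alpha$, the right side is at most $\delta'$ when $\delta'$ is small. This proves the claim.

Fix $\varepsilon,\eta,\delta'$ for which the claim and its mirror image hold. Every $\eta$-path starting in $\Sigma_c$ then visits both $\Sigma_c$ and $\Sigma_d$ at arbitrarily late times.

\emph{Step 4: the random menu.}
Make the self-expanding menu a step function by holding $x(t)$ for a time $2\varepsilon/|X(t)|$. These times have infinite sum, and
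\[
\frac{y_i}{X_i}-\frac1{|X|}=\frac{2\varepsilon}{|X|}\,v_i^\varepsilon(x).
\]
Apply Proposition~\ref{p:noise} to the four counts and to $|X|$. If all initial counts are large enough, Markov's inequality shows that the step function is an $\eta$-path with probability at least $1/2$. Partial holding intervals add an error of only $O(1/|X(0)|)$.

Finally, $\Sigma_c$ contains a rational point with positive coordinates. Each of the four alternatives has positive choice probability at every step. So, from any initial menu, every sufficiently large integer vector proportional to that point is reached with positive probability. The Markov property completes the proof.
\end{proof}

With the same pairwise probabilities and $w_{ij}\equiv1$, the menu converges almost surely by Proposition~\ref{p:conv}. Two PCMC models can therefore agree on every binary choice and disagree on whether the menu ever settles.

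\section{Conclusion}

On a fixed menu, unequal duplication affects a PCMC model with positive rates at least as strongly, in the worst case, as it affects MNL. When the duplicates are generated by the choices, product-form total rates lead the menu to a maximal lottery, and they are exactly the total rates that guarantee convergence for all pairwise probabilities. The PCMC extension of a pairwise model thus reaches the equilibrium of the corresponding comparison game simply by copying what it chooses.

Several questions remain. Our dichotomy classifies total rates and not individual rate matrices. Proposition~\ref{p:cond} shows that many matrices without product form still give convergence, and we have not characterized them. Our counterexample uses exact ties, and we have not shown that oscillation persists on an open set of matrices. When there are several maximal lotteries, it would also be interesting to know the law of the one that is selected.

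\end{document}
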